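# A LOOP CONDITION THAT STRENGTHENS THE MAXIMUM PRINCIPLE FOR PROBLEMS WITH PHASE AND REGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*We consider a Pontryagin minimum in the fixed-time problem with phase and regular mixed constraints. Under the usual assumptions of the maximum principle (one derivative, dynamics and mixed constraints measurable in time), the multipliers can be chosen to satisfy a further inequality for closed polygons built from admissible velocities. An example shows that the resulting principle is strictly stronger.*

## INTRODUCTION

The maximum principle for problems with phase and regular mixed constraints grew out of the work of Dubovitskii and Milyutin [2] and of Makowski and Neustadt [3]. Dmitruk [1], following a scheme of Milyutin, derived it by sliding variations for a Pontryagin minimum and time-measurable data. Later authors have admitted nonsmooth data [4–6], weakened the regularity assumption [7, 8], or studied nonregular constraints [9, 10]. For data smooth in time, the law of evolution of the Hamiltonian can be added [11].

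Here we keep the assumptions of [1] and strengthen the conclusion. For simplicity, suppose for the moment that there are no mixed constraints. Let $H=\psi f$, and let $\dot\mu_k$ be the density of the absolutely continuous part of the multiplier of the phase constraint $\Phi_k\le0$. Freeze the time $t$. Take a closed polygon $y(s)$ issuing from zero, with velocities $f(x^0(t),v(s),t)-\dot x^0(t)$ given by admissible controls $v(s)$, which obeys the linearized phase constraints. We prove that a single tuple of multipliers satisfies both the maximum principle and, for every measurable family of such polygons and almost all $t$,
$$\int_0^1\Big[H_x(v(s))-H_x(v^0(t))+\sum_k\dot\mu_k(t)\Phi_{kx}\Big]y(s)\,ds\le0 .$$
The general statement is Theorem 3. It requires no normality, convexity, or second derivatives. The inequality concerns singular extremals: it adds nothing when $\dot x^0(t)$ is an extreme point of the convex hull of the admissible velocities.

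The closest earlier results belong to the theory of singular extremals. Needle variations with vanishing first-order effect are classical [12, 13], as is the production of Lie brackets by fast oscillations. Goh's conditions [14] are known, without phase constraints, for constrained controls [15] and for nonsmooth vector fields [16]. Ties in the Weierstrass condition of the calculus of variations are treated in [17]. Inequalities over closed curves, of higher order than ours, occur in Dmitruk's conditions for a singular Pontryagin minimum [18]. In [19] a maximum principle is attached to each sliding representation of a trajectory. With phase constraints, second-order conditions on critical directions are obtained in [20, 21].

We know of no earlier condition that weighs the effect of a loop against the density of the phase multiplier. In the example of Sec. 7, the maximum principle holds with unique normal multipliers and a constant Hamiltonian, and the critical cone is zero. The loop condition nevertheless determines exactly when the process is optimal.

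The proof has the following parts:

a) a lemma expressing certain components of $\dot\psi$ through $\psi$, which lets us place the oscillations on a set of small measure;

b) an associated linear system, with the size of the loops as an unknown;

c) realization of its solutions by admissible processes, where a vector balancing theorem [22] compensates for the lack of smoothness in time;

d) the principle for finitely many controls and loops;

e) the global principle.

The use of associated problems and of a centered system of compacta is taken from [1].

## 1. THE PROBLEM AND ITS LOOPS

Let $T=[0,1]$ and $v=(u,w)\in R^r\times R^{r'}$. The state $x(t)\in R^n$ is absolutely continuous and the control is bounded and measurable.

**Problem A.** Minimize $J=\varphi_0(x(0),x(1))$ subject to finitely many constraints
$$\dot x=f(x,u,w,t),\qquad \Phi_k(x,t)\le0,\tag{1}$$
$$g(x,u,w,t)=0,\qquad G_j(x,u,w,t)\le0,\qquad w\in W(t),\tag{2}$$
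$$K(x(0),x(1))=0,\qquad \varphi_\alpha(x(0),x(1))\le0\quad(\alpha\ge1).\tag{3}$$

We fix a *Pontryagin minimum* $(x^0,v^0)$. This means that for every $R$ there is $\varepsilon(R)>0$ such that no admissible process with
$$\|v\|_\infty\le R,\qquad \|x-x^0\|_\infty+\|v-v^0\|_1\le\varepsilon(R)$$
has a smaller cost. Let $V(x,t)$ be the set of $v$ satisfying (2), and let $T_k=\{t:\Phi_k(x^0(t),t)=0\}$. A *comparison control* is a bounded measurable function with $v(t)\in V(x^0(t),t)$ a.e. Derivatives of $\Phi,\varphi,K$ are evaluated along $x^0$.

**Assumptions**

A1) $\varphi$ and $K$ are of class $C^1$.

A2) $\Phi$ and $\Phi_x$ are continuous.

A3) $f,g,G$ and their derivatives in $(x,u)$ are continuous in $(x,u,w)$ and measurable in $t$. On bounded sets they are bounded and have a modulus of continuity in $(x,u)$ independent of $(w,t)$.

A4) The sets $W(t)$ are arbitrary.

A5) For each comparison control there is $d>0$ such that, for almost all $t$, at the point $(x^0(t),v(t),t)$,
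$$|mg_u+hG_u|\ge d(|m|+|h|)$$
whenever $h\ge0$ and $h_j=0$ for all $j$ with $G_j<-d$.

The uniformity in A3 is implicit in [1], where the constraints are differentiated in $L_\infty$. Assumption A5 is the regularity assumption of [1], required only along $x^0$.

Given controls $v_i$, a superscript $i$ denotes evaluation at $(x^0(t),v_i,t)$. We put $e_i=f^i-\dot x^0(t)$.

**Definition 1.** A *loop at time $t$* consists of numbers $\tau_i>0$, controls $v_i\in V(x^0(t),t)$, and functions $p_i\in C([0,1],R^r)$, $i=1,\dots,N$, with the following properties. First,
$$\sum_i\tau_i=1,\qquad \sum_i\tau_ie_i=0.\tag{4}$$
Divide $[0,1]$ into consecutive intervals of lengths $\tau_i$, with characteristic functions $\chi_i(s)$, and put $y(s)=\int_0^s\sum_i\chi_ie_i\,ds'$. We require, for all $s\in[0,1]$,
$$\Phi_{kx}y(s)\le0\quad\text{if }t\in T_k,\tag{5}$$
$$g_x^iy(s)+g_u^ip_i(s)=0,\qquad G_{jx}^iy(s)+G_{ju}^ip_i(s)\le0\quad\text{if }G_j^i=0.\tag{6}$$

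Thus $p_i$ is the first-order adjustment of $u_i$ to the displacement $y$. Without mixed constraints one may take $p_i=0$. With a loop we associate the vectors
$$\bar y=\int_0^1y\,ds,\qquad S=\int_0^1\sum_i\chi_i(f_x^iy+f_u^ip_i)\,ds.\tag{7}$$

**Definition 2.** A family of loops on a measurable set $E\subset T$, with fixed $N$, is *measurable* if $\tau_i,v_i,p_i$ depend measurably on $t$. It is *continuous* if $E$ is compact and $\tau_i,v_i,p_i,e_i,f_x^i,f_u^i$ are continuous on $E$. Here $p_i$ takes values in $C([0,1],R^r)$.

## 2. AUXILIARY FACTS

**LEMMA 1.** Let $(u(t),w(t))$ be a comparison control. On a neighborhood of $(x^0(t),u(t))$ of radius independent of $t$ there is a map $P(x,u',t)$, measurable in $t$ and uniformly Lipschitz in $(x,u')$, such that
$$(P,w(t))\in V(x,t),\qquad |P-u'|\le C\big(|g|+\max_jG_j^+\big)(x,u',w(t),t).$$

*Proof.* By A5, the matrix $g_u$ along the comparison control has a bounded measurable right inverse $D(t)$. There is also a bounded measurable $\hat p(t)$ with $g_u\hat p=0$ and $G_{ju}\hat p\le-2$ whenever $G_j\ge-d$.

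By the contraction principle, on a neighborhood of fixed radius the equation $g(x,u'+D\nu,w(t),t)=0$ has a unique small solution $\nu$. Put $Q(x,u')=u'+D\nu$. Then $|Q-u'|\le C|g(x,u',w(t),t)|$, and $Q$ has bounded derivatives. If the radius is small, $Q_{u'}$ is uniformly close to $I-Dg_u$. Hence, for the indices with $G_j\ge-d$, the function
$$\lambda\mapsto G_j(x,Q(x,u'+\lambda\hat p),w(t),t)$$
has derivative at most $-1$ for small $\lambda$. The other $G_j$ remain negative. Take $P=Q(x,u'+\lambda\hat p)$ with $\lambda=\max_jG_j^+(x,Q(x,u'),w(t),t)$. Q.E.D.

**LEMMA 2** [1, Lemma 1]. Let $g_u,G_u,G$ be evaluated along a comparison control. Suppose that the components of $m,h$ belong to $L_\infty^*$, and that $h_j\ge0$ is concentrated on $\{G_j=0\}$. If $mg_u+hG_u\in L_1$, then $m,h\in L_1$.

**LEMMA 3** (Bárány and Grinberg [22]). Let $C_1,\dots,C_L$ be subsets of the unit ball of $R^n$ with $0\in\operatorname{conv}C_l$. There are $c_l\in C_l$ such that $|c_1+\dots+c_l|\le2n$ for every $l$.

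We also need the usual approximation of sliding modes, with a parameter (cf. [23]).

**LEMMA 4.** Let $\theta$ range over a compact set in a Euclidean space. Let finitely many fields $F_i(x,t,\theta)$ be bounded on a tube about $x^0$, measurable in $t$, and uniformly Lipschitz in $(x,\theta)$. Suppose that the weights $\beta_i^\theta\ge0$, $\sum\beta_i^\theta=1$, depend continuously on $\theta$ in $L_1$. Suppose that the solutions $x^\theta$ of $\dot x=\sum\beta_i^\theta F_i$ have initial values continuous in $\theta$ and stay in a smaller tube. Then they can be approximated, uniformly in $(t,\theta)$, by solutions with weights in $\{0,1\}$. These solutions are continuous in $\theta$, and the integrals of the weights are unchanged.

*Proof.* Cut $T$ into short intervals. Divide each of them into consecutive parts whose lengths are the integrals of $\beta_i^\theta$ over it, and use $F_i$ on the $i$th part. The new weights are continuous in $\theta$ in $L_1$. As the mesh tends to zero, their differences from $\beta_i^\theta$ tend weakly* to zero, uniformly in $\theta$. The functions $F_i(x^\theta(\cdot),\cdot,\theta)1_{[0,t]}$ form a compact set in $L_1$, so Gronwall's inequality gives the assertion. Q.E.D.

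## 3. LEMMA ON THE DERIVATIVE OF THE CONJUGATE VARIABLE

For a row function $\psi$ of bounded variation, $\dot\psi$ denotes its ordinary derivative, which exists a.e. If $\psi\bar y=0$ and $\bar y$ is smooth, then $\dot\psi\bar y=-\psi\dot{\bar y}$. A relation of this kind survives when $\bar y$ is only measurable.

**LEMMA 5.** For every measurable $\bar y:E\to R^n$ there is a measurable $\zeta:E\to R^n$ such that every $\psi$ of bounded variation on $T$ satisfies
$$\dot\psi\bar y=\psi\zeta\quad\text{a.e. on }E_\psi=\{t\in E:\psi(t)\bar y(t)=0\}.\tag{8}$$

*Proof.* Among the functions $\psi1_{E_\psi}$ choose a sequence $\psi_j1_{E_{\psi_j}}$ that is dense in the $L_1$ metric. Put
$$\mathcal L(t)=\operatorname{Lin}\{\psi_j(t):t\in E_{\psi_j}\}.$$
This space annihilates $\bar y(t)$. By passing to an a.e. convergent subsequence, we see that each $\psi$ satisfies $\psi(t)\in\mathcal L(t)$ a.e. on $E_\psi$.

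Partition $E$ into countably many measurable sets $E'$, on each of which a fixed finite subfamily $\{\psi_j\}_{j\in\mathcal J}$, possibly empty, is a basis of $\mathcal L(t)$. On $E'$ let $\zeta$ be the solution of least norm of
$$\psi_j\zeta=\dot\psi_j\bar y,\qquad j\in\mathcal J.$$

Fix $\psi$ and put $E''=\{t\in E':\psi(t)\in\mathcal L(t)\}$. Almost every $t\in E''$ is nonisolated in $E''$ and is a point of differentiability of $\psi$ and of the $\psi_j$. At such a point write $\psi(t)=\sum_{\mathcal J}c_j\psi_j(t)$, and put $\tilde\psi=\psi-\sum c_j\psi_j$ with these constant coefficients. Then $\tilde\psi(t)=0$, and $\tilde\psi(t')/(t'-t)\in\mathcal L(t')$ for $t'\in E''\setminus\{t\}$. The basis is continuous at $t$, so letting $t'\to t$ gives $\dot{\tilde\psi}(t)\in\mathcal L(t)$. Consequently, at $t$,
$$\dot\psi\bar y=\sum c_j\dot\psi_j\bar y=\psi\zeta.$$
Q.E.D.

## 4. THE ASSOCIATED SYSTEM

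Take comparison controls $\hat v_1,\dots,\hat v_L$ and put $\hat e_l=f(x^0,\hat v_l,t)-\dot x^0$. Take also a continuous family of loops on a compact set $B$. Outside $B$ set $v_i=v^0$, $\tau_i=1/N$, $p_i=0$, so that $e_i=0$ and $y=0$ there. We suppose that all these controls are bounded by $R-1$ and that
$$4R\operatorname{mes}B<\varepsilon(R).\tag{9}$$

Put $\bar p_i=\int_0^1p_i\,ds$, $Y=y-\bar y$, $U_i=p_i-\bar p_i$, and
$$Z=\int_0^1\sum_i\chi_i(f_x^iY+f_u^iU_i)\,ds=S-\sum_i\tau_i(f_x^i\bar y+f_u^i\bar p_i),\tag{10}$$
$$\Pi_k=-\Phi_{kx}\bar y,\qquad \Gamma_{ij}=-G_{jx}^i\bar y-G_{ju}^i\bar p_i.$$
By (5) and (6), $g_x^iY+g_u^iU_i=0$. For active constraints we also have
$$\max\{0,\Phi_{kx}Y\}\le\Pi_k,\qquad \max\{0,G_{jx}^iY+G_{ju}^iU_i\}\le\Gamma_{ij}.\tag{11}$$

Let $X$ be the Banach space of tuples $\xi=(\bar x(0),\bar u_i,\sigma_l,b)$, where $\bar u_i\in L_\infty^r$, $\sigma_l\in L_\infty$, and $b\in C^1(T)$. Each tuple determines $\bar x$ by
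$$\dot{\bar x}=\sum_i\tau_i(f_x^i\bar x+f_u^i\bar u_i)+\sum_l\sigma_l\hat e_l+bZ.\tag{12}$$
Let $X_0$ be the subspace on which $g_x^i\bar x+g_u^i\bar u_i=0$ for all $i$. We write $K'\xi$ for $K'(\bar x(0),\bar x(1))$, and similarly for $\varphi_\alpha$. Consider the inequalities
$$\begin{gathered}
\varphi_\alpha'\xi<0\quad\text{for }\alpha=0\text{ and for active }\alpha,\qquad -\sigma_l<0,\qquad -b<0,\\
\Phi_{kx}\bar x<0\ \text{ on }T_k,\qquad \Phi_{kx}\bar x+b\Pi_k<0\ \text{ on }T_k\cap B,\\
G_{jx}^i\bar x+G_{ju}^i\bar u_i+b\Gamma_{ij}<0\quad\text{a.e. on }\{G_j^i=0\}.
\end{gathered}\tag{13}$$
Here "$<0$" means "bounded above by a negative constant."

**THEOREM 1.** Suppose that (9) holds and that $K'$ is surjective on $X_0$. Then no $\xi\in X_0$ with $K'\xi=0$ satisfies (13).

*Proof.* Suppose that $\xi^*$ is such an element. We construct an admissible process that contradicts the Pontryagin minimum.

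*Step 1. Parameters.* Choose an affine family $\xi^\theta\in X_0$ with $K'\xi^\theta=\theta$ that equals $\xi^*$ at $\theta=0$. For $\kappa_0\in(0,1)$ define the $C^1$ functions
$$\rho=b^*/\kappa_0^2,\qquad \kappa=\kappa_0(b^\theta/b^*)^{1/2},\qquad\text{so that}\quad \kappa^2\rho=b^\theta.$$
Fix $\kappa_0$ close to 1, and then a small closed ball $\Theta$ about zero. We can arrange that, for $\theta\in\Theta$, we have $\kappa\le\kappa_1<1$, and that $\xi^\theta$ satisfies (13) with a common margin $\varepsilon_*>0$ even when $b$ is replaced there by $\kappa\rho$. The superscript $\theta$ will be omitted. Note that $\rho$ does not depend on $\theta$.

Take a large integer $M$ and divide $T$ into equal *blocks* of length $M^2\delta$. Below, $o(\cdot)$ refers to $\delta\to0$ with $M$ fixed, while the constants in $O(\cdot)$ are independent of $M$ and $\delta$. All estimates are uniform in $\theta\in\Theta$.

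*Step 2. Oscillations.* The block averages of $1_B$ converge to $1_B$ in $L_1$. We can therefore single out *good* blocks $I$ such that $\operatorname{mes}(I\setminus B)=o(1)\operatorname{mes}I$ uniformly in $I$, and such that they cover $B$ up to a set of measure $o(1)$.

Let $A_i(t,s)$ be the 1-periodic primitive in $s$ of $\chi_i-\tau_i$ with zero mean. By (4),
$$\sum_iA_i=0,\qquad \sum_iA_ie_i=Y.$$
In each good block choose a point $t_I\in I\cap B$ and a phase $s_I\in[0,1)$, and put
$$s(t)=s_I+\frac{t}{\delta\rho(t_I)}\pmod 1.$$
Let $\eta$ vanish at the ends of $I$, equal 1 at distance at least $M\delta$ from them, and be linear in between. On $I$ define
$$(\omega_i,Y_\delta,U_{i\delta})(t)=\rho(t_I)\,\eta(t)\,(\delta A_i,Y,U_i)(t_I,s(t)).$$
Outside the good blocks these functions are zero. On a good block,
$$\dot\omega_i=\eta\,(\chi_i-\tau_i)(t_I,s(t))+O(1/M).\tag{14}$$

Since $e_i$ is continuous on $B$, we have $\int_I|e_i(t)-e_i(t_I)|\,dt=o(\delta)$. Hence, uniformly in $I$, $s_I$, and $t\in I$,
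$$\int_{\inf I}^t\sum_i\dot\omega_ie_i\,dt'=\sum_i\omega_i(t)e_i(t_I)+o(\delta)=\delta Y_\delta(t)+o(\delta).$$
In particular, the integral $r_I(s_I)$ over the whole block is $o(\delta)$.

The number of blocks is of order $1/\delta$, so these errors must not be allowed to accumulate. Both $A_i$ and $\partial_sA_i$ have zero mean. Therefore $\int_0^1r_I(s_I)\,ds_I=0$, and zero belongs to the convex hull of the range of $r_I$. By Lemma 3, the phases can be chosen so that all partial sums of the $r_I$ are $o(\delta)$. With this choice, which does not involve $\theta$,
$$\int_0^t\sum_i\dot\omega_ie_i\,dt'=\delta Y_\delta(t)+o(\delta)\quad\text{uniformly on }T.\tag{15}$$

Define the weights $\beta_i=\tau_i+\kappa\dot\omega_i1_B$. Their sum is 1. They are nonnegative for large $M$ and small $\delta$, by (14) and the inequalities $\kappa\le\kappa_1<1$ and $\min_B\tau_i>0$. Since $\omega_i\to0$ uniformly and $\dot\omega_i$ is bounded, $\beta_i\to\tau_i$ weakly*. Moreover,
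$$\sum_i\beta_ie_i=\kappa\sum_i\dot\omega_ie_i.$$

*Step 3. An approximate sliding mode.* Put
$$\tilde x=x^0+\delta(\bar x+\kappa Y_\delta),\qquad \tilde u_i=u_i+\delta(\bar u_i+\kappa U_{i\delta}).$$
At the points of $B$ that lie in good blocks,
$$(Y_\delta,U_{i\delta})(t)=\rho(t)\eta(t)(Y,U_i)(t,s(t))+o(1).$$
The other points of good blocks have total measure $o(1)$.

We now evaluate the mixed constraints at $(\tilde x,\tilde u_i,w_i,t)$. Their violation is $O(\delta)$ a.e. By (11) and Step 1, the equalities and the active inequalities are violated by at most $o(\delta)$ outside a set of measure $o(1)$. An inactive inequality can be violated only on $\{-C\delta\le G_j^i<0\}$, which also has measure $o(1)$. Thus the maps $P_i$ of Lemma 1 for the controls $v_i$ satisfy
$$\|P_i(\tilde x,\tilde u_i,\cdot)-\tilde u_i\|_1=o(\delta).$$

Let $\hat P_l$ be the corresponding maps for $\hat v_l$. Set
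$$F_i(x,t)=f(x,P_i(x,\tilde u_i(t),t),w_i(t),t),\qquad \hat F_l(x,t)=f(x,\hat P_l(x,\hat u_l(t),t),\hat w_l(t),t),$$
$$\mathcal F=\Big(1-\delta\sum_l\sigma_l\Big)\sum_i\beta_iF_i+\delta\sum_l\sigma_l\hat F_l.$$
The fields $F_i,\hat F_l$ are uniformly Lipschitz in $(x,\theta)$ on a fixed tube, and they are generated by controls satisfying (2). Up to $o(\delta)$ in $L_1$,
$$\begin{aligned}
\mathcal F(\tilde x,t)-\dot x^0={}&\kappa\sum_i\dot\omega_ie_i\\
&+\delta\Big[\sum_i\beta_i(f_x^i\bar x+f_u^i\bar u_i)+\sum_l\sigma_l\Big(\hat e_l-\sum_i\beta_ie_i\Big)\Big]\\
&+\delta\kappa\sum_i\beta_i(f_x^iY_\delta+f_u^iU_{i\delta}).
\end{aligned}\tag{16}$$

We integrate the three lines over $[0,t]$, writing $\epsilon$ for any quantity of size $O(1/M)+o(1)$, uniformly in $t$. Apart from a fraction $O(1/M)$, a good block consists of full periods of $s(t)$ on which $\eta=1$.

By (15) and integration by parts, the first line gives
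$$\delta\kappa Y_\delta(t)-\delta\int_0^t\dot\kappa Y_\delta\,dt'+o(\delta).$$
Since $Y$ has zero mean in $s$, this equals $\delta\kappa Y_\delta(t)+\delta\epsilon$.

In the second line, weak* convergence allows us to replace $\beta_i$ by $\tau_i$ with error $o(\delta)$. The term $\sum\tau_ie_i$ then vanishes.

Consider the third line at the points of $I\cap B$ where $\eta=1$. Up to $o(\delta)$, it equals the value at $(t_I,s(t))$ of
$$\delta\kappa\rho\sum_i\big[(1-\kappa)\tau_i+\kappa\chi_i\big](f_x^iY+f_u^iU_i).$$
Since $Y$ and $U_i$ have zero mean, the mean of this expression in $s$ is $\delta\kappa^2\rho Z=\delta bZ$. Hence the third line gives $\delta\int_0^tbZ\,dt'+\delta\epsilon$.

Comparing with (12), we find
$$\tilde x(t)=\tilde x(0)+\int_0^t\mathcal F(\tilde x,t')\,dt'+\delta\epsilon.$$

*Step 4. An admissible process.* By Gronwall's inequality, the solution of $\dot x=\mathcal F(x,t)$ with $x(0)=\tilde x(0)$ differs from $\tilde x$ by $\delta\epsilon$. Apply Lemma 4 with accuracy $\delta^2$. We obtain ordinary processes $(x,v)$ that satisfy the differential equation and (2). Their trajectories are continuous in $\theta$, and
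$$x=x^0+\delta(\bar x+\kappa Y_\delta+\epsilon).\tag{17}$$

The function $Y_\delta$ vanishes at both ends of $T$, so $\delta^{-1}K(x(0),x(1))=\theta+\epsilon$. Fix $M$ large. For small $\delta$, Brouwer's theorem gives $\theta\in\Theta$ with $K=0$. By (13), the endpoint inequalities hold and the cost is smaller than that of $(x^0,v^0)$.

For the phase constraints, (17) gives
$$\Phi_k(x(t),t)=\Phi_k(x^0(t),t)+\delta\big[\Phi_{kx}(\bar x+\kappa Y_\delta)+\epsilon\big].$$
Suppose this is positive along a sequence $\delta\to0$, $(t,\theta)\to(t_*,\theta_*)$. Then $t_*\in T_k$ and the bracket is positive. If infinitely many of these $t$ lie in good blocks, then $t_*\in B$. Along that subsequence, (11) and Step 1 give
$$\limsup\Phi_{kx}(\bar x+\kappa Y_\delta)\le(\Phi_{kx}\bar x+\kappa\rho\Pi_k)(t_*)\le-\varepsilon_*.$$
Otherwise $Y_\delta(t)=0$ eventually, and the limit is $\Phi_{kx}\bar x(t_*)\le-\varepsilon_*$. Both cases are impossible when $M$ is large enough. Thus the process is admissible for small $\delta$.

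Finally, $\|v\|_\infty\le R$ for small $\delta$, and $v-v^0=O(\delta)$ outside $B$ and a set of measure $O(\delta)$. Hence
$$\|x-x^0\|_\infty+\|v-v^0\|_1\le2R\operatorname{mes}B+O(\delta)<\varepsilon(R).$$
This contradicts the Pontryagin minimum. Q.E.D.

## 5. THE PRINCIPLE FOR FINITELY MANY CONTROLS AND LOOPS

Let $\Lambda$ be the set of tuples $\lambda=(a,c,\psi,\mu,m,h)$ of the following kind. The components $a\ge0$ and $c$ are vectors, $\psi$ has bounded variation, $\mu_k\ge0$ are Radon measures on $T$, and $m,h\in L_\infty$ with $h\ge0$. The values $\psi(0-)$ and $\psi(1+)$ allow for atoms at the ends of $T$. Along $(x^0,v^0)$ we require:

a) normalization: $|a|+|c|+\sum_k\mu_k(T)=1$;

b) complementary slackness: $a_\alpha\varphi_\alpha=0$ for $\alpha\ge1$, $\operatorname{supp}\mu_k\subset T_k$, and $h_jG_j=0$ a.e.;

c) the conjugate equation:
$$d\psi=(-\psi f_x+mg_x+hG_x)\,dt+\sum_k\Phi_{kx}\,d\mu_k;$$

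d) transversality: $\psi(0-)=\ell_{x_0}$ and $\psi(1+)=-\ell_{x_1}$, where $\ell=a\varphi+cK$;

e) the Euler equation: $\psi f_u=mg_u+hG_u$ a.e.

By A5, $|m|+|h|\le C|\psi|$. Gronwall's inequality then bounds $\psi$ and its variation uniformly on $\Lambda$. By the theorems of Helly and Alaoglu, each sequence in $\Lambda$ has a subsequence along which $a,c$ converge, $\psi$ converges a.e. and in $L_1$, and $\mu,m,h$ converge weakly*. Conditions a)–e) pass to the limit. Thus $\Lambda$ is a metrizable compactum.

By a *test* we mean a continuous family of loops on a compact set $E$, together with a function $\zeta$ that satisfies (8) and is continuous on $E$. For a test put $z=S+\zeta$. This function is continuous on $E$.

If $\psi e_i\le0$ a.e. on $E$ for all $i$, then (4) gives $\psi e_i=0$. Hence $\psi\bar y=0$, and by (8),
$$\dot\psi\bar y+\psi S=\psi z\quad\text{a.e. on }E.\tag{18}$$

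**THEOREM 2.** Let finitely many comparison controls $\hat v_l$ and finitely many tests $(E_q,z_q)$ be given. There is $\lambda\in\Lambda$ such that
$$\psi\hat e_l\le0\ \text{ a.e. on }T,\qquad \psi z_q\le0\ \text{ a.e. on }E_q,\qquad\text{for all }l,q.\tag{19}$$

*Proof.* Add the controls of all the tests, extended by $v^0$, to the list $\hat v_l$. By subdividing sides, we may suppose that all the tests have the same $N$.

For each integer $\nu\ge1$ choose disjoint compact sets $B_q\subset E_q$ of total measure at most $1/\nu$ with the following property. Every interval $[(j-1)/\nu,j/\nu]$ that meets $E_q$ in positive measure also meets $B_q$ in positive measure. The tests define a continuous family of loops on $B=\bigcup B_q$. Condition (9) holds for large $\nu$.

*Step 1. Multipliers of the associated system.* The left sides of (13) define a bounded linear operator from $X$ into a product of spaces of the types $R$, $C$, and $L_\infty$. We omit factors corresponding to empty compacta or, in $L_\infty$, to null sets.

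Suppose that $K'$ is surjective on $X_0$. By Theorem 1, the image of $X_0\cap\ker K'$ misses the interior of the negative cone. It is therefore annihilated by a nonzero nonnegative functional. After a suitable term $cK'$ is added, the resulting functional vanishes on $X_0$. If $K'$ is not surjective, take $c\ne0$ annihilating $K'X_0$, with the other multipliers zero.

The operator $\xi\mapsto(g_x^i\bar x+g_u^i\bar u_i)_i$ is surjective, as one sees by solving for $\bar u_i$ and substituting in (12). In both cases, therefore, there are $m_i\in L_\infty^*$ such that on all of $X$
$$\begin{aligned}
\ell'\xi&+\sum_k\int\Phi_{kx}\bar x\,d\mu_k+\sum_k\int b\Pi_k\,d\mu_k'+\sum_i\langle m_i,g_x^i\bar x+g_u^i\bar u_i\rangle\\
&+\sum_{i,j}\langle h_{ij},G_{jx}^i\bar x+G_{ju}^i\bar u_i+b\Gamma_{ij}\rangle=\langle\pi,\sigma\rangle+\langle\pi',b\rangle.
\end{aligned}\tag{20}$$
Here $\mu_k$ is the sum of the two measures belonging to the second line of (13), and $\mu_k'\le\mu_k$ is the one on $T_k\cap B$. The functionals $h_{ij},\pi,\pi'$ are nonnegative, and $h_{ij}$ is concentrated on $\{G_j^i=0\}$. The multipliers are not all zero.

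Regard $m_ig_x^i+h_iG_x^i$ as a measure by restricting it to continuous functions. Define $\psi$ by
$$d\psi=-\psi\sum_i\tau_if_x^i\,dt+\sum_i(m_ig_x^i+h_iG_x^i)+\sum_k\Phi_{kx}\,d\mu_k,\qquad \psi(1+)=-\ell_{x_1}.\tag{21}$$
Integrate by parts in (20) and use (12). The coefficients of $\bar x(0)$, $\bar u_i$, and $\sigma_l$ give
$$\psi(0-)=\ell_{x_0},\qquad m_ig_u^i+h_iG_u^i=\tau_i\psi f_u^i,\qquad \psi\hat e_l\le0.\tag{22}$$
By Lemma 2 and A5, $m_i,h_i$ are functions with $|m_i|+|h_i|\le C|\psi|$. The constant is independent of $\nu$, since the $v_i$ are pieced together from a fixed finite list of comparison controls.

If $a,c,\mu$ were zero, (21) would give $\psi=0$. Then $m_i,h_i,\pi,\pi'$ would vanish too, which is impossible. We may therefore impose a).

*Step 2. The loop inequality on $B$.* The coefficient of $b$ in (20) gives an inequality between measures. Taking absolutely continuous parts, and using $\Pi_k\ge0$ on $T_k$, we obtain
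$$\psi Z\le\sum_{i,j}h_{ij}\Gamma_{ij}+\sum_k\dot\mu_k\Pi_k\quad\text{a.e.}\tag{23}$$
On the other hand, (21), (22), and $g_x^i\bar y+g_u^i\bar p_i=0$ give
$$\dot\psi\bar y=-\sum_i\tau_i\psi(f_x^i\bar y+f_u^i\bar p_i)-\sum_{i,j}h_{ij}\Gamma_{ij}-\sum_k\dot\mu_k\Pi_k.$$
By (10) and (23), $\dot\psi\bar y+\psi S\le0$. By (18), this means that
$$\psi z_q\le0\quad\text{a.e. on }B_q.\tag{24}$$

*Step 3. The limit $\nu\to\infty$.* Put $m=\sum m_i$ and $h=\sum h_i$ outside $B$, and $m=h=0$ on $B$. The resulting tuple $\lambda_\nu$ satisfies a), b), and d). It satisfies c) and e) with errors bounded by $C|\psi_\nu|1_B$. Since $\operatorname{mes}B\to0$, the compactness argument above gives a subsequence converging to some $\lambda\in\Lambda$. The inequalities $\psi\hat e_l\le0$ persist.

Almost every $t\in E_q$ lies in the same interval of length $1/\nu$ as a point at which (24) holds. Let $\varpi_q$ be the modulus of continuity of $z_q$. Comparing the two points gives
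$$\int_{E_q}(\psi_\nu z_q)^+dt\le\frac{\|z_q\|_\infty}{\nu}\operatorname{Var}\psi_\nu+\|\psi_\nu\|_\infty\,\varpi_q(1/\nu)\to0.$$
Hence $\psi z_q\le0$ a.e. on the whole of $E_q$. Q.E.D.

## 6. GLOBAL MAXIMUM PRINCIPLE WITH THE LOOP CONDITION

Each inequality in (19) defines a closed subset of $\Lambda$. By Theorem 2, these subsets, taken over all comparison controls and all tests, form a centered system. Let $\lambda$ belong to their intersection.

Consider any measurable family of loops on a set $E$, and take $\zeta$ from Lemma 5. By Lusin's theorem, $E$ is, up to a null set, a countable union of compacta on which this family and $\zeta$ form tests. On each of them, (18) and (19) give $\dot\psi\bar y+\psi S\le0$.

The first inequality in (19) also extends to unbounded measurable controls: replace such a control by $v^0$ wherever its norm exceeds a given number. We have proved the following result.

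**THEOREM 3.** Let $(x^0,v^0)$ be a Pontryagin minimum in problem A, and let A1–A5 hold. Then there is one tuple $(a,c,\psi,\mu,m,h)$ that satisfies conditions a)–e) of Sec. 5 together with the following two conditions.

f) *Maximum condition.* For every measurable $v(t)\in V(x^0(t),t)$,
$$\psi(t)f(x^0(t),v(t),t)\le\psi(t)f(x^0(t),v^0(t),t)\quad\text{a.e.}$$

g) *Loop condition.* For every measurable family of loops on a set $E$ and almost all $t\in E$,
$$\int_0^1\Big[\dot\psi(t)y(s)+\sum_i\chi_i(s)\,\psi(t)\big(f_x^iy(s)+f_u^ip_i(s)\big)\Big]ds\le0.\tag{25}$$

Conditions a)–f) are the global maximum principle of [1], up to normalization. Without mixed constraints, substituting c) in (25) gives the inequality stated in the Introduction.

**Remark 1.** Suppose that the graph of $W$ is Lebesgue–Borel measurable. Then, outside a single null set, f) holds for all $v\in V(x^0(t),t)$ and (25) holds for all loops at time $t$. Indeed, for each $N$ the pairs consisting of a time and a loop that violates (25) form a measurable set. By the measurable projection and selection theorems, its projection on $T$ carries a measurable family of such loops. By g), that projection is null. The same argument applies to f).

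**Remark 2.** Suppose that $W$ is constant and that A2, A3 hold with $t$ included among the phase variables. Then the same tuple can also be required to satisfy the energy law: $\psi\dot x^0$ agrees a.e. with a function $H$ of bounded variation such that
$$dH=(\psi f_t-mg_t-hG_t)\,dt-\sum_k\Phi_{kt}\,d\mu_k.$$
To see this, use the time substitution of Dubovitskii and Milyutin,
$$dt/d\tau=w_0\in[1/2,2],\qquad dx/d\tau=w_0f,\qquad t(0)=0,\quad t(1)=1.$$
It preserves the Pontryagin minimum, because uniformly bi-Lipschitz substitutions tending to the identity change $v^0$ by $o(1)$ in $L_1$. Apply Theorem 3 to the new problem. Maximization in $w_0$ gives $\psi_t=-\psi\dot x^0$, so the conjugate equation for $\psi_t$ is the energy law. Loops with $w_0=1$ give (25). If the multipliers of the original constraints vanished, so would $\psi_t$ and the two new endpoint multipliers; hence a) can be restored.

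## 7. CONTROL-AFFINE SYSTEMS. AN EXAMPLE

Suppose that $f=f_0(x,u,t)+F(x,t)w$, that $g,G$ do not depend on $w$, and that $W$ has a measurable graph. Suppose also that, along the optimal process, the $u$-gradients of $g$ and of the active $G_j$ are linearly independent. For $q,q'\in R^{r'}$ put
$$n_k=\Phi_{kx}F,\qquad \Omega(q,q')=\psi\,[Fq,Fq']=\psi\big((Fq')_xFq-(Fq)_xFq'\big).$$

**COROLLARY.** Under these additional assumptions, the tuple of Theorem 3 has the following properties for almost all $t$.

1) Let $q(s)$ be a piecewise linear closed curve issuing from zero, with $w^0(t)+\dot q(s)\in W(t)$ and $n_kq(s)\le0$ for active $k$. Then
$$\frac12\int\Omega(q,\dot q)\,ds\le\sum_k\dot\mu_k(t)\int|n_kq|\,ds.\tag{26}$$

2) Suppose that $w^0(t)\in\operatorname{int}W(t)$. Let $w^0(t)+q'\in W(t)$, and let $n_kq'=0$ and $n_kq\le0$ for active $k$. Then
$$\Omega(q,q')\le\sum_k\dot\mu_k(t)\,|n_kq|.\tag{27}$$
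In particular, $\Omega$ vanishes on the common kernel of the active $n_k$.

*Proof.* Both sides of (26) are homogeneous of degree two under a simultaneous scaling of $q$ and $s$. We may therefore take $s\in[0,1]$. Use the controls $(u^0,w^0+\dot q)$, so that $y=Fq$. Choose $p_i=p$ linear in $y$ so that all the relations (6) are equalities. By e), $\psi f_up=-(mg_x+hG_x)y$. By c), the integrand in (25) is then
$$\sum_k\dot\mu_kn_kq+\psi(F\dot q)_xFq.$$
The symmetric part of the last bilinear form integrates to zero on a closed curve. This proves (26).

For (27), take the parallelogram with successive vertices $0$, $\varepsilon q$, $\varepsilon q+q'$, $q'$. Traverse its second side with velocity $q'$ and the other sides with a fixed small speed. The left side of (26) is $\varepsilon\Omega(q,q')$, and the right side is $\varepsilon\sum\dot\mu_k|n_kq|+O(\varepsilon^2)$. Let $\varepsilon\to0$. The last assertion follows by taking $q'$ small and replacing $q$ by $-q$. Q.E.D.

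Thus Goh's equalities hold in the directions tangent to the active phase constraints. The other brackets need not vanish, but they bound the densities $\dot\mu_k$ from below.

**Example.** For $\gamma>0$, minimize $x_3(1)$ subject to
$$\dot x_1=w_1,\qquad \dot x_2=w_2,\qquad \dot x_3=\gamma(x_1+x_2)-x_1w_2,\qquad |w_1|+|w_2|\le1,$$
$$x_1\ge0,\qquad x_2\ge0,\qquad x_1(0)=x_1(1),\qquad x_2(0)=x_2(1),\qquad x_3(0)=0.$$
We examine the process $x^0=0$, $w^0=0$.

Condition f) gives $\psi_1=\psi_2=0$ on $(0,1)$. Conditions c) and d) give $\psi_3=-a_0$ and $d\mu_k=a_0\gamma\,dt$ on $(0,1)$. They also give $\mu_k(\{0\})=-\mu_k(\{1\})$, so there are no endpoint atoms. Hence, for every $\gamma>0$, conditions a)–f) hold with a unique tuple, and this tuple has $a_0>0$. The Hamiltonian is identically zero.

A critical variation satisfies $\bar x_1,\bar x_2\ge0$ and $\gamma\int(\bar x_1+\bar x_2)\,dt\le0$. The critical cone is therefore zero, and quadratic necessary conditions on it exclude nothing.

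Now take the loop with $\tau_i=1/4$ and the controls $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$. It is a square with
$$\int_0^1y_1\dot y_2\,ds=\frac1{16},\qquad \int_0^1(y_1+y_2)\,ds=\frac14.$$
Condition (25) gives $\gamma\ge1/4$. Thus the process is not a Pontryagin minimum for $0<\gamma<1/4$, and g) does not follow from a)–f) and the energy law.

This threshold is exact. In the quadrant $x_1,x_2\ge0$ put
$$Q_1=\frac{x_1-x_2-2\min(x_1,x_2)}4,\qquad Q_2=\frac{x_1-x_2+2\min(x_1,x_2)}4.$$
These Lipschitz functions satisfy $\partial_1Q_2-\partial_2Q_1=1$ a.e. and $|Q_j|\le(x_1+x_2)/4$. Hence $x_1dx_2-Q_1dx_1-Q_2dx_2$ is the differential of a $C^1$ function. Every admissible process therefore satisfies
$$x_3(1)\ge\int_0^1\Big(\gamma-\frac{|w_1|+|w_2|}4\Big)(x_1+x_2)\,dt.$$
The zero process is thus a strict weak minimum for every $\gamma>0$, and a global minimum for $\gamma\ge1/4$. It is a Pontryagin minimum precisely when it satisfies a)–g). Since $\Omega\ne0$ here, the example also shows that the right side of (26) cannot be replaced by zero.

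## LITERATURE CITED

1. A. V. Dmitruk, "Maximum principle for the general optimal control problem with phase and regular mixed constraints," Comput. Math. Model., **4**, No. 4, 364–377 (1993).
2. A. Ya. Dubovitskii and A. A. Milyutin, "Constrained extremum problems," Zh. Vychisl. Mat. Mat. Fiz., **5**, No. 3, 395–453 (1965).
3. K. Makowski and L. W. Neustadt, "Optimal control problems with mixed control-phase variable equality and inequality constraints," SIAM J. Control, **12**, 184–228 (1974).
4. F. Clarke and M. R. de Pinho, "Optimal control problems with mixed constraints," SIAM J. Control Optim., **48**, 4500–4524 (2010).
5. A. Boccia, M. R. de Pinho, and R. B. Vinter, "Optimal control problems with mixed and pure state constraints," SIAM J. Control Optim., **54**, 3061–3083 (2016).
6. A. Li and J. J. Ye, "Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints," arXiv:1512.00953.
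7. A. V. Arutyunov, D. Yu. Karamzin, and F. L. Pereira, "Maximum principle in problems with mixed constraints under weak assumptions of regularity," Optimization, **59**, 1067–1083 (2010).
8. R. B. Moreira and V. A. de Oliveira, "A new constraint qualification for mixed constrained optimal control," arXiv:2605.16021.
9. A. V. Dmitruk and N. P. Osmolovskii, "Local minimum principle for an optimal control problem with a nonregular mixed constraint," arXiv:2202.01707.
10. J. A. Becerril and K. L. Cortez, "Nondegeneracy conditions for control problems with nonregular mixed constraints," arXiv:2608.13834.
11. A. V. Dmitruk, "Variations of v-change of time in an optimal control problem with state and mixed constraints," Izv. Math., **87**, No. 4, 726–767 (2023).
12. R. Gabasov and F. M. Kirillova, "High order necessary conditions for optimality," SIAM J. Control, **10**, 127–168 (1972).
13. A. J. Krener, "The high order maximal principle and its application to singular extremals," SIAM J. Control Optim., **15**, 256–293 (1977).
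14. B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," SIAM J. Control, **4**, 716–731 (1966).
15. H. Frankowska and D. Tonon, "Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints," SIAM J. Control Optim., **51**, 3814–3843 (2013).
16. F. Angrisani and F. Rampazzo, "Goh and Legendre–Clebsch conditions for nonsmooth control systems," preprint (2023).
17. M. J. Mardanov, T. K. Melikov, and S. T. Malik, "Necessary conditions for a minimum in classical calculus of variations in the presence of various types of degenerations," J. Comput. Appl. Math., **418** (2023).
18. A. V. Dmitruk, "Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem," Proc. Sympos. Pure Math., **64**, 163–198 (1999).
19. E. R. Avakov and G. G. Magaril-Il'yaev, "Generalized maximum principle in optimal control," arXiv:1806.10418.
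20. J. F. Bonnans, X. Dupuis, and L. Pfeiffer, "Second-order necessary conditions in Pontryagin form for optimal control problems," SIAM J. Control Optim., **52**, 3887–3916 (2014).
21. M. S. Aronna, J. F. Bonnans, and B. S. Goh, "Second order analysis of control-affine problems with scalar state constraint," Math. Program., **160**, 115–147 (2016).
22. I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," Linear Algebra Appl., **41**, 1–9 (1981).
23. R. V. Gamkrelidze, Principles of Optimal Control Theory, Plenum Press, New York (1978).
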